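# In the worst case, shallow quantum models pay for every input feature

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum model that uploads one number $L$ times can be imitated by about $(L/E)^2$ shots that upload it $E$ times each. Known bounds based on Fisher information or analytic continuation allow the same exchange rate for inputs with any number of features. Here we prove that for $d$ features the worst-case rate is $d$ times larger, up to factors polylogarithmic in $dL$, provided that $d$ and $L/E$ exceed such a factor. We construct an $L$-layer circuit of polynomial size that solves a classification task on which every procedure built from $E$-layer shots stays near chance until it has spent about $dL^2/E$ layers. The shots may use any entanglement, channels and feed-forward and may be chosen adaptively. We assume only that the input enters through Pauli encodings with integer scales and that no quantum state passes between shots. Estimating each feature on its own qubit and evaluating the model classically attains the bound. The proof rests on a sum rule for analytically continued outcome probabilities, which we use to simulate shallow procedures by classical decision trees on suitable inputs. Post-selection with an inverse-polynomial success floor does not remove the factor $d$.

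## 1 Introduction

Data re-uploading models obtain their non-linearity by encoding the input repeatedly inside one coherent circuit [1, 2]. Coherence is scarce, so it matters how cheaply such a circuit can be replaced by shallow shots and classical processing. Sulimov and Lehmann [3] studied this for a scalar input. Their master bound states that shots of ranges $E_t$ produce an output whose continuation to $a+ib$ is at most $\prod_t\cosh(E_tb)$. Sharp features are therefore governed by the Fisher budget $V=\sum_tE_t^2$, and depth $L$ is worth about $(L/E)^2$ shots of depth $E$, as in phase estimation [4, 5].

Data in machine learning have many features, and for them the price of giving up coherence was undetermined. One can always estimate all $d$ features and evaluate the model on the estimates, at a budget of order $dL^2$. Entangled shots, however, measure a collective variable without measuring the individual features. In sensor networks this can save a factor of order $d$, even for a fixed non-linear function in the limit of long measurement time [6]. Adaptive entangled shots might thus be expected to reach the budget $L^2$ in every dimension.

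The master bound does not exclude this. An $L$-layer model grows at most as $\cosh(L\|b\|_1)$, which never exceeds the growth $\cosh(E\|b\|_1)^{(L/E)^2}$ allowed to $(L/E)^2$ shots of $E$ layers. Bounds that compare two inputs, including Theorem 1 of [5], stop at the same point.

We show that the larger price is the correct one in the worst case. If $d$ and $L/E$ are at least polylogarithmic in $dL$, some $L$-layer model requires $V\ge dL^2/\mathrm{polylog}(dL)$ from every procedure with $E$-layer shots and no quantum memory (Theorem 3). Unentangled, non-adaptive shots attain $V=O(dL^2)$ at constant accuracy (Theorem 4). When each shot encodes in one parallel round, even a constant ratio $L/E$ can force $d^{0.99}$ shots (Corollary 2).

The proof has three steps. First, the excess outcome mass that the master bound allows in one direction has to be shared among $d$ orthogonal directions (Theorem 1). Second, we hide one bit in the fine structure of each direction and show that shallow procedures can read these bits only as a classical query algorithm would (Theorem 2). Third, we give a property of the bits that a deep circuit decides with very few queries in superposition, whereas a classical algorithm needs nearly $d$ (Lemma 1).

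Earlier work converts re-uploading models into single-encoding models and bounds the qubits required [7]. Computation inside a quantum sensor is known to help, for example in searching for oscillating signals [8, 9, 10]. Bounded and unbounded quantum depth have been separated relative to discrete oracles [11, 12, 13], and tight hybrid query bounds are known for estimation, search and two-level AND–OR trees [5, 14]. These oracle results do not directly give ours, because one encoding layer touches all $d$ features and can probe any signed sum of them.

The closest antecedent of our method is due to Sun and Zheng [14]. They proposed hiding bits in parities so that a hybrid query algorithm degenerates into a classical one, and they carried this out for one-query subroutines and Simon's problem. Theorem 2 follows their programme in the setting of continuous encodings. It also draws on query magnitudes [15], on tracking the input in the Fourier basis [16], and on the simulation form of lifting theorems [17]. The property in Lemma 1 is a variant of $k$-fold Forrelation [18, 19, 20, 21].

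## 2 Results

### 2.1 Orthogonal directions share one master bound

The input $x\in\mathbb R^d$ enters only through gates $e^{-ix_jP/2}$ with $P$ a Pauli operator. A gate rescaled by an integer $s$ counts as $|s|$ encodings. A *layer* encodes every feature once, on $d$ qubits in parallel.

A *shot* is a circuit with arbitrary $x$-independent channels, ancillas, mid-circuit measurements and feed-forward. It returns one of finitely many outcomes $o$, with probability $p_o$, and leaves no quantum state behind. If it encodes feature $j$ at most $E^{(j)}$ times on every branch, its *range* is

$$E=\Big(\frac1d\sum_j (E^{(j)})^2\Big)^{1/2}.$$

A circuit with $E$ layers thus has range $E$.

A *procedure* runs a bounded number of shots, chosen from earlier outcomes and random coins, and applies a head $F\in[-1,1]$ to the record. Its Fisher budget $V$ is the largest value of $\sum_tE_t^2$ over records. Its encoding budget $T$, counted in layers, is the largest value of $\sum_tE_t$. Classical computation is free.

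In this subsection and the next, $d$ is a power of two. Let $H$ be the symmetric $\pm1$ Hadamard matrix, so that $H^2=dI$. We use the coordinates $y=Hx$, with unit vectors $e_1,\dots,e_d$.

**Theorem 1 (Sum rule).** *For every shot of range $E$, every real $y$ and every real $b$,*

$$\sum_{k=1}^d\Big(\sum_o|p_o(y+ibe_k)|-1\Big)\le\cosh(Eb)-1 .$$

Each term on the left is non-negative, and the master bound of [3] limits each one separately to $\cosh(Eb)-1$. Theorem 1 says that their sum obeys the same limit. A GHZ state aligned with one row of $H$ attains equality.

### 2.2 Shallow shots read hidden bits classically

Fix a positive integer $M$. For $z\in\{0,1\}^d$, let $\nu_z$ be the law of

$$x=\frac{\pi}{Md}Hn,\qquad n\text{ uniform in }\{0,\dots,4dM-1\}^d\text{ subject to }n\equiv z\pmod 2. \tag{1}$$

Then $y_k=\pi n_k/M$, and the bit $z_k$ is stored in the phase $e^{iMy_k}=(-1)^{z_k}$.

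A deep circuit can query these bits in superposition. Controlled on an address $k$, it sets $d$ qubits to the basis state whose $Z$ eigenvalues form row $k$ of $H$. It then applies $2M$ layers of $Z$ encodings and undoes the preparation. The result is exactly

$$|k\rangle\mapsto e^{-iMy_k}|k\rangle=(-1)^{z_k}|k\rangle. \tag{2}$$

A shallow procedure can query the bits one at a time. One-layer GHZ shots estimate $y_k$ modulo $2\pi$, so they find $z_k$ with error probability $\varepsilon$ at a budget $O(M^2\log(1/\varepsilon))$. Up to logarithms, this is all that shallow shots can do.

**Theorem 2 (Classical simulation).** *Let $0<\varepsilon\le1/2$ and $\lambda\ge\log_2(dM/\varepsilon)$. Consider a procedure with Fisher budget $V$ whose shots have range at most $M/(64\lambda)$. There is a randomised classical algorithm that reads*

$$O\big(\lambda^2V/M^2+\lambda\big)$$

*bits of $z$ and, for every $z$, outputs a record within total variation distance $\varepsilon$ of the procedure's record on $x\sim\nu_z$.*

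The sum rule suggests this statement, since few directions can receive enough of the budget to resolve frequency $M$. The difficulty is that a shot with several layers can choose those directions coherently, as a function of $x$, without revealing its choice.

We handle this by attaching to each shot a fictitious measurement that occasionally marks a direction the shot is sensitive to. That measurement depends on $x$ as well, so it needs marks of its own, and so on. The chain is short on average, and it cancels the growth of the outcome mass in every unmarked direction. The simulator reads only the marked bits.

### 2.3 The exchange rate carries a factor $d$

Theorem 2 turns a gap between quantum and classical query complexity into a gap between deep and shallow models. The usual $k$-fold Forrelation problem has a bias exponentially small in $k$ [20, 21], which would cost us more than a polylogarithmic factor. Replacing its signs by permutations of small blocks keeps the bias near one.

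**Lemma 1 (Query gap).** *There is a constant $C_1$ with the following property. Let $0<\varepsilon\le1/2$, $\lambda\ge\log_2(d/\varepsilon)$ and $d\ge C_1\lambda^9$. Then there are distributions $\mu_+,\mu_-$ on $\{0,1\}^d$ such that:*

*(i) a circuit with $\mathrm{poly}(d)$ gates and $O(\lambda\log\lambda)$ queries of the form (2) has a $\pm1$ output whose mean $a(z)$ satisfies $\pm a(z)\ge0.99$ on the support of $\mu_\pm$;*

*(ii) for every classical algorithm that reads at most $d/(C_1\lambda^7\log\lambda)$ bits, the output laws under $\mu_+$ and $\mu_-$ are within total variation distance $\varepsilon/4$.*

Together these give the main result.

**Theorem 3 (Exchange rate).** *There is a constant $C$ with the following property. Let $0<\varepsilon\le1/2$ and $\lambda=\log_2(dL/\varepsilon)$, and suppose that $d\ge C\lambda^{12}$ and $L\ge C\lambda^3$. Then there are finitely supported distributions $\nu_+,\nu_-$ on $\mathbb R^d$, and a circuit with $L$ layers and $\mathrm{poly}(d)$ further gates, such that:*

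*(i) the circuit has a $\pm1$ output whose mean $f(x)$ satisfies $\pm f(x)\ge0.99$ on the support of $\nu_\pm$;*

*(ii) for every procedure with*

$$\max_tE_t\le\frac{L}{C\lambda^3}\qquad\text{and}\qquad V\le\frac{dL^2}{C\lambda^{12}}, \tag{3}$$

*the laws of the record under $\nu_+$ and $\nu_-$ are within total variation distance $\varepsilon$.*

On the equal mixture of $\nu_+$ and $\nu_-$, one run of the deep circuit predicts the label with probability at least $0.995$. A procedure obeying (3) is correct with probability at most $(1+\varepsilon)/2$. Its expected output misses $f$ by at least $0.99-\varepsilon$ in mean absolute error, and hence in RMS error.

Reproducing $f$ with shots of range at most $E\le L/(C\lambda^3)$ therefore takes more than $d(L/E)^2/(C\lambda^{12})$ shots and more than $dL^2/(CE\lambda^{12})$ layers. Standard multi-scale phase estimation [22, 23] gives a matching upper bound.

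**Theorem 4 (Measure, then compute).** *Let $f$ be the mean output of any $L$-layer circuit, with $|f|\le1$. For every integer $1\le E\le L$ and every $0<\varepsilon<1$, a non-adaptive procedure on unentangled qubits, with at most $E$ layers per shot, achieves $\sup_x|\mathbb E_x[F]-f(x)|\le\varepsilon$ with*

$$V=O(dL^2/\varepsilon),\qquad T=O\big(dL^2/(\varepsilon E)\big).$$

In the regime of Theorem 3 and at constant accuracy, the worst-case cost is thus $T=dL^2/E$ up to polylogarithmic factors. On the hard task, entanglement, feed-forward and adaptivity together save only such a factor over measuring the data.

### 2.4 Post-selection does not remove the factor

For a scalar input, the bound of [3] allows a success floor $q$ to multiply the effective degree by about $q^{-1/2}$. On our task the floor enters only through its logarithm.

**Corollary 1 (Post-selection).** *Let $0<q\le1$ and apply Theorem 3 with $\varepsilon=q/3$. Suppose that a procedure obeys (3) and accepts with probability at least $q$ at every point of the supports of $\nu_\pm$. Then its expected output conditioned on acceptance differs from $f$ by more than $1/2$ at some such point.*

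Here $V$ is the budget of a single attempt, so rejected attempts are not charged.

### 2.5 Against single-round shots, constant depth suffices

Call a shot *single-round* if it applies all of its encodings in parallel to an $x$-independent state and then measures. Both the state and the measurement may be arbitrarily entangled. This covers explicit linear models [7] and rescaled single uploads.

**Corollary 2 (Constant ratio).** *For every $0<\delta<1$ there are $K$ and $d_0$ such that the following holds for all $d\ge d_0$ and all integers $E\ge1$. Some circuit with $KE$ layers has a mean output $f$ that no procedure with fewer than $d^{1-\delta}$ adaptively chosen single-round shots of range at most $E$ approximates uniformly to within $1/2$.*

Taking $E=1$ shows that the number of one-layer shots needed to replace a re-uploading circuit is not bounded by any function of its depth alone.

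## 3 Discussion

For one feature, the Fisher budget describes how depth trades against repetition. For many features it no longer does so by itself. The circuit of Theorem 3 has budget $L^2$, and shots that are shallower by only a polylogarithmic factor need a budget almost $d$ times larger. The deep circuit moves amplitude among many collective phases without learning any of them. Shallow shots have to accumulate those phases in a classical record, and they pay for each separately.

The missing resource is small. The $d$ data qubits in (2) can be uncomputed after every layer, and the remaining registers of our circuit hold $O(\log d)$ qubits. So $L$ one-layer shots linked by a logarithmic quantum memory solve a task that takes about $dL^2$ such shots without it. The same statement applies to a network of $d$ sensors. It does not conflict with the entanglement gain of [6], which concerns a fixed function in the limit of long measurement time.

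The results have several limits.

- They concern a designed task and say nothing about natural data sets or about training.
- The exponent $12$ is not optimised, and Theorem 3 is informative only asymptotically.
- The deep circuit is noiseless, and the task lives on a fine scale of order $1/(L\sqrt d)$ per feature, up to logarithms.
- The circuit contains one fixed orthogonal matrix chosen at random, which has the required property except with exponentially small probability.
- The cap on a shot is on its root-mean-square count per feature. A cap on the total count alone would admit shots that concentrate on a few features, and we do not determine the rate in that model.
- For shots with several rounds, the regime $1<L/E<C\lambda^3$ is not covered by Theorem 3.

## 4 Methods

### Real amplitudes

Until the proof of Lemma 1, $d$ is a power of two. We regard functions of $x$ as functions of $y=Hx$ and write $\partial_k=\partial/\partial y_k=d^{-1}\sum_jH_{kj}\,\partial/\partial x_j$.

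Fix counts $E^{(j)}$ with range $E>0$. A *probe* is a trigonometric polynomial

$$\psi(x)=\sum_s\psi_se^{is\cdot x},\qquad s\in(\tfrac12\mathbb Z)^d,\quad |s_j|\le E^{(j)}/2,$$

whose values at real $x$ are unit vectors in a real Hilbert space. At complex points it takes values in the complexification, with the Hermitian norm. Its frequencies in $y$ are $u=Hs/d$. They lie in $(\frac1{2d}\mathbb Z)^d$ and satisfy $|u_k|\le\sum_jE^{(j)}/(2d)\le E/2$.

Every shot has a probe. Purify its channels and take the direct sum over measurement branches. Each branch is a product of fixed operators and encodings, so it has the stated frequencies. Then replace the state by the pair of its real and imaginary parts. The outcomes correspond to orthogonal projectors $\Pi_o$ that sum to the identity, with $p_o=\|\Pi_o\psi\|^2$ at real points.

The continuation of $p_o$ is the bilinear square of $\Pi_o\psi$, and the bilinear square of $\psi$ is identically $1$. At every complex point $\zeta$ this gives

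$$\sum_o|p_o(\zeta)|\le\|\psi(\zeta)\|^2=1+2\|\mathrm{Im}\,\psi(\zeta)\|^2. \tag{4}$$

**Lemma 2 (Derivatives are parts of probes).** *For every probe $\psi$ and every $r\ge1$ there are a probe $\psi^{(r)}$ with the same counts and mutually orthogonal projectors $Q_1,\dots,Q_d$ such that $\|Q_k\psi^{(r)}\|=(2/E)^r\|\partial_k^r\psi\|$ at every complex point.*

*Proof.* The interpolation formula behind Bernstein's inequality [24, Ch. 11] states that a trigonometric polynomial $g$ with frequencies in $[-\sigma,\sigma]$ satisfies

$$g'(t)=\sigma\sum_{l\in\mathbb Z}c_l\,g\Big(t+\frac{(2l+1)\pi}{2\sigma}\Big),\qquad c_l=\frac{4(-1)^l}{\pi^2(2l+1)^2},\qquad\sum_l|c_l|=1.$$

Let $\hat e_j$ be the unit vector of feature $j$, and put

$$D\psi(x)=\sum_{j:E^{(j)}>0}\ \sum_l\frac{E^{(j)}}{E\sqrt d}\sqrt{|c_l|}\;|j,l\rangle\otimes\psi\Big(x+\frac{(2l+1)\pi}{E^{(j)}}\hat e_j\Big).$$

The squared weights sum to one, so $D\psi$ is a probe with the same counts. The vectors

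$$v_k=d^{-1/2}\sum_{j=1}^d\sum_lH_{kj}\,\mathrm{sgn}(c_l)\sqrt{|c_l|}\,|j,l\rangle$$

are orthonormal, and the interpolation formula gives $\langle v_k|D\psi=(2/E)\partial_k\psi$. Since $D$ is built from translations, it commutes with $\partial_k$ and with constant linear maps. Hence $\langle v_k|^{\otimes r}D^r\psi=(2/E)^r\partial_k^r\psi$. Take $\psi^{(r)}=D^r\psi$ and $Q_k=|v_k\rangle\langle v_k|^{\otimes r}\otimes I$. ∎

### Proof of Theorem 1 (sum rule)

At real $y$ the derivatives of $\psi$ are real, and Lemma 2 gives $\sum_k\|\partial_k^r\psi(y)\|^2\le(E/2)^{2r}$. The imaginary part of $\psi(y+ibe_k)$ consists of the odd terms of its Taylor series. By Minkowski's inequality,

$$\Big(\sum_k\|\mathrm{Im}\,\psi(y+ibe_k)\|^2\Big)^{1/2}\le\sum_{r\text{ odd}}\frac{(E|b|/2)^r}{r!}=\sinh(E|b|/2).$$

With the equality in (4), every probe therefore satisfies

$$\sum_k\big(\|\psi(y+ibe_k)\|^2-1\big)\le2\sinh^2(Eb/2)=\cosh(Eb)-1. \tag{5}$$

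The inequality in (4) completes the proof. ∎

### Marking the sensitive directions

Fix $b>0$. A *marked version* of a shot is a family of trigonometric polynomials $\Phi_{o,S}(y)$, indexed by an outcome $o$ and a set $S\subseteq\{1,\dots,d\}$ of marked directions. We require that their frequencies lie in $(\frac1{2d}\mathbb Z)^d$, that their values at real $y$ lie in real Hilbert spaces, and that

$$\sum_S\|\Phi_{o,S}(y)\|^2=p_o(y)\qquad\text{for real }y.$$

Thus $\|\Phi_{o,S}(y)\|^2$ is a joint law of $(o,S)$ with the correct marginal. The *bandwidth* of the marked version is the largest $|u_k|$ among its frequencies. Its *unmarked mass* is

$$\sup_{k,\ y\text{ real}}\ \sum_o\sum_{S\not\ni k}\|\Phi_{o,S}(y+ibe_k)\|^2 .$$

**Lemma 3 (Marking).** *Let $Eb\le1/4$ and let $\ell\ge1$ be an integer. Every shot of range $E$ has a marked version with bandwidth at most $(\ell+1)E/2$ and unmarked mass at most $1+4^{-\ell}$, such that $\mathbb E\,2^{|S|}\le1+4(Eb)^2$ at every real $y$.*

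*Proof.* Put $\kappa=e^{Eb/2}-1$ and $\gamma=4\kappa^2$, so that $\gamma\le2(Eb)^2\le1/8$. The numbers $\rho_r=(Eb/2)^r/(r!\,\kappa)$, for $r\ge1$, sum to one. For any probe $\psi$ define

$$\psi'=\bigoplus_{r\ge1}\sqrt{\rho_r}\,\psi^{(r)}.$$

This is a probe with the same counts, and we let $Q_k$ act on each summand.

Fix $k$ and a real $y$, and write $\zeta=y+ibe_k$. Since $\psi(y)$ is real, expanding it about $\zeta$ gives

$$\|\mathrm{Im}\,\psi(\zeta)\|\le\|\psi(\zeta)-\psi(y)\|\le\sum_{r\ge1}\frac{b^r}{r!}\|\partial_k^r\psi(\zeta)\|=\kappa\sum_r\rho_r\|Q_k\psi^{(r)}(\zeta)\|\le\kappa\|Q_k\psi'(\zeta)\|.$$

The last step is the Cauchy–Schwarz inequality. By (4),

$$\|\psi(\zeta)\|^2\le1+\tfrac\gamma2\|Q_k\psi'(\zeta)\|^2. \tag{6}$$

Let $\psi_0$ be the probe of the shot, and let $\psi_{g+1}=\psi_g'$. The marked version first measures $\psi_0$ to obtain $o$. For $g=1,\dots,\ell$ it then tosses a coin. With probability $1-\gamma$ it stops. Otherwise it measures $\psi_g$ with the projectors $Q_1,\dots,Q_d$ and their complement, and marks the direction it finds, if any.

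Formally, let $G$ be the number of additional measurements. Then $\Phi_{o,S}$ is the part of $\bigoplus_g\sqrt{\Pr[G=g]}\ \psi_0\otimes\dots\otimes\psi_g$ that produces $(o,S)$. The bandwidth bound is immediate. Also $|S|\le G$, and

$$\mathbb E\,2^G\le\frac{1-\gamma}{1-2\gamma}\le1+2\gamma\le1+4(Eb)^2 .$$

It remains to bound the unmarked mass. Put $a_g=\|\psi_g(\zeta)\|^2$ and $q_g=\|Q_k\psi_g(\zeta)\|^2$, with $q_0=0$. By (5), $0\le q_g\le a_g\le2$. The mass at $\zeta$ that does not mark $k$ equals $w_0$, where

$$w_\ell=a_\ell-q_\ell,\qquad w_g=(a_g-q_g)(1-\gamma+\gamma w_{g+1}).$$

We claim that $w_g\le1-q_g/2+(2\gamma)^{\ell-g}$. This holds for $g=\ell$. If it holds for $g+1$, then

$$w_g\le(a_g-q_g)\big(1-\tfrac\gamma2q_{g+1}\big)+(2\gamma)^{\ell-g}.$$

By (6), $a_g(1-\frac\gamma2q_{g+1})\le1$. Moreover $1-\frac\gamma2q_{g+1}\ge\frac12$. This proves the claim, and so $w_0\le1+4^{-\ell}$. ∎

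### Simulating a marked record

**Lemma 4 (Only marked bits are needed).** *Consider $N$ adaptively chosen marked shots, each with bandwidth at most $M/8$ and unmarked mass at most $1+1/(2N)$. There is a classical algorithm that generates a marked record step by step and reads $z_k$ only after $k$ has been marked. For every $z$, its output is within total variation distance $4N\sqrt d\,e^{-bM/4}$ of the marked record on $x\sim\nu_z$.*

*Proof.* For a vector-valued function $A$ write $\|A\|_z^2=\mathbb E_{\nu_z}\|A(y)\|^2$. Under $\nu_z$ the coordinates $y_k$ are independent. Summing a geometric series in (1) shows that $\mathbb E\,e^{i\theta y_k}=0$ whenever $\theta\in\frac1{2d}\mathbb Z$ and $0<|\theta|<M$.

Suppose that all frequencies of $A$ satisfy $|u_k|<M/2$ for $k$ outside a set $S$. Expand $A=\sum_ue^{iu\cdot y_{S^c}}A_u(y_S)$ in the variables outside $S$. The cross terms vanish, so

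$$\|A\|_z^2=\sum_u\|A_u\|_z^2,\quad\text{which depends only on }z_S. \tag{7}$$

*Truncated amplitudes.* A marked record $\tau$ is a sequence of pairs $\omega=(o,S)$. Let $S(\tau)$ be the union of its marks. Its probability is $\|\Psi_\tau\|_z^2$, where $\Psi_\emptyset=1$ and $\Psi_{\tau\omega}=\Psi_\tau\otimes\Phi^\tau_\omega$, and $\Phi^\tau$ is the marked shot chosen after $\tau$.

Define $A_\emptyset=1$ and $B_{\tau\omega}=A_\tau\otimes\Phi^\tau_\omega$. Obtain $A_{\tau\omega}$ from $B_{\tau\omega}$ by deleting every frequency with $|u_k|>M/4$ for some $k\notin S(\tau\omega)$. All these functions are real at real $y$.

For $k\notin S(\tau)$, the frequencies of $B_{\tau\omega}$ and $A_{\tau\omega}$ satisfy $|u_k|\le M/4+M/8<M/2$. So (7) applies to both, with $S=S(\tau)$ and with $S=S(\tau\omega)$. In particular the deletion does not increase $\|\cdot\|_z$. The same is true after a shift by $ibe_k$ with $k\notin S(\tau\omega)$, since the shift only multiplies each term of the expansion by $e^{-bu_k}$.

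*The deleted part is small.* Let

$$Z_{t,k}=\sum_{|\tau|=t,\ k\notin S(\tau)}\|A_\tau(\cdot+ibe_k)\|_z^2 .$$

Then $Z_{0,k}=1$. Applying the bound on the unmarked mass at each $y$ gives

$$Z_{t+1,k}\le\sum_{|\tau\omega|=t+1,\ k\notin S(\tau\omega)}\|B_{\tau\omega}(\cdot+ibe_k)\|_z^2\le\Big(1+\frac1{2N}\Big)Z_{t,k}.$$

The middle sum is therefore at most $2$ at every step.

Let $B=B_{\tau\omega}$ and $k\notin S(\tau\omega)$. Because $B$ is real, its components at $u$ and $-u$ have equal norms. Hence

$$\|B(\cdot+ibe_k)\|_z^2=\sum_u\cosh(2bu_k)\|B_u\|_z^2\ge\tfrac12e^{bM/2}\sum_{|u_k|>M/4}\|B_u\|_z^2 .$$

Summing over $k$ and over records of a given length, we obtain

$$\sum_{\tau\omega}\|B_{\tau\omega}-A_{\tau\omega}\|_z^2\le4d\,e^{-bM/2}=:\eta^2 .$$

The map $(A_\tau)\mapsto(A_\tau\otimes\Phi^\tau_\omega)$ is an isometry for the norm $(\sum\|\cdot\|_z^2)^{1/2}$, because $\sum_\omega\|\Phi^\tau_\omega(y)\|^2=1$ at real $y$. The errors of the $N$ steps thus add, and $(\sum_{|\tau|=N}\|\Psi_\tau-A_\tau\|_z^2)^{1/2}\le N\eta$. Both families have norm at most one, so by Cauchy–Schwarz

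$$\sum_{|\tau|=N}\big|\,\|\Psi_\tau\|_z^2-\|A_\tau\|_z^2\,\big|\le2N\eta. \tag{8}$$

*The algorithm.* Having generated $\tau$, the algorithm knows $z_{S(\tau)}$. It chooses $\omega$ with probability $\|A_{\tau\omega}\|_z^2/\|A_\tau\|_z^2$. By (7) these numbers depend only on bits it already knows. They sum to at most one, and it aborts with the remaining probability. It then reads the newly marked bits.

A complete record $\tau$ is produced with probability $\|A_\tau\|_z^2$. By (8) the abort probability is at most $2N\eta$, and the total variation distance, with aborts included, is at most $2N\eta$. ∎

### Proof of Theorem 2 (classical simulation)

If $V\ge dM^2$, the algorithm can read all of $z$. Assume that $V<dM^2$.

The simulator samples the procedure's coins in advance, together with the outcomes of shots that contain no encoding. Every other shot has $E^2\ge1/d$. After padding with trivial shots, there are exactly $N=d^2M^2$ shots.

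Set $b=16\lambda/M$ and $\ell=\lceil\lambda\rceil$. Each shot has $Eb\le1/4$, so Lemma 3 applies. The bandwidth is at most $(\lambda+2)M/(128\lambda)\le M/8$, and $4^{-\ell}\le1/(4N)$. Lemma 4 then gives a simulation with error at most

$$4d^{5/2}M^2e^{-4\lambda}\le4\varepsilon^5\le\varepsilon/4 .$$

To count the marks, fix $x$. By Lemma 3, the quantity $2^{\sum_t|S_t|}\exp(-4b^2\sum_tE_t^2)$ is a supermartingale along the true marked record. By Markov's inequality, the number of marks exceeds

$$6b^2V+\log_2(2/\varepsilon)=O(\lambda^2V/M^2+\lambda)$$

with probability at most $\varepsilon/2$. Stop the simulator before it reads more bits than this, and erase the marks from its output. The total error is at most $\varepsilon$. ∎

### Proof of Lemma 1 (query gap)

Symbols in this proof are local to it. The Gaussian chain with a random orthogonal matrix follows Tal [19], with rank matching in place of signs.

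Let $r=3\lceil\lambda+5\rceil$. Let $m=\Theta(r^6)$ be a power of two, with a sufficiently large implied constant. Put

$$n=\Big\lfloor\frac{d-1}{2(r+1)m\log_2m}\Big\rfloor=\Theta\Big(\frac{d}{\lambda^7\log\lambda}\Big),\qquad t=\lfloor n/1000\rfloor .$$

*The matrix.* Fix an orthogonal $n\times n$ matrix $U$ whose $t\times t$ submatrices all have norm at most $1/2$. A Haar-random matrix has this property with probability $1-e^{-\Omega(n)}$. Indeed, for fixed unit vectors $\Pr[u^{\mathsf T}Uv>1/4]\le e^{-n/32}$. It suffices to test $1/4$-nets of size $9^t$ on each pair of supports, and $\binom nt^29^{2t}\le e^{0.021n}$.

*The distributions.* Let $\mathrm{sort}(X)$ sort each row of a matrix $X$. Let $W=\mathbb E\,\mathrm{sort}(X)$ for a standard Gaussian $n\times m$ matrix $X$. The rows of $W$ are strictly increasing.

Draw independent standard Gaussian $n\times m$ matrices $Y_0,\dots,Y_{r-1}$ and set

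$$X_0=Y_r=W,\qquad X_\ell=UY_{\ell-1}\ \ (1\le\ell<r),\qquad X_r=\pm UY_{r-1}.$$

The sign is the label. Let $\pi_{\ell,j}$ be the permutation that rearranges row $j$ of $X_\ell$ into the rank order of row $j$ of $Y_\ell$. The string $z$ consists of the tables of all the $\pi_{\ell,j}$ and their inverses, padded with at least one zero.

*The quantum algorithm.* Let $P_\ell$ apply $\pi_{\ell,j}$ to row $j$, for every $j$, and put

$$a(z)=\langle W,P_rUP_{r-1}\cdots UP_0W\rangle/\|W\|^2$$

in the Frobenius inner product.

Queries (2) implement bit queries and controlled queries, because an inactive branch can address the padding bit. On the basis $|j,c\rangle$ of matrix entries, $P_\ell$ takes $2\log_2m$ queries: write $\pi_{\ell,j}(c)$ into a fresh register, and erase $c$ with the inverse table. A Hadamard test thus has mean $a(z)$ and uses $O(r\log m)=O(\lambda\log\lambda)$ queries. Preparing $W$ and applying $U$ take $\mathrm{poly}(d)$ gates.

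*The bias.* Put $\Delta(X)=\|\mathrm{sort}(X)-W\|$. Then $\|P_\ell X_\ell-Y_\ell\|\le\Delta(X_\ell)+\Delta(Y_\ell)$, and telescoping gives

$$\|P_rU\cdots UP_0W\mp W\|\le\sum_\ell\big(\Delta(X_\ell)+\Delta(Y_\ell)\big). \tag{9}$$

To bound $\Delta$, let $v$ be the difference of two independent sorted Gaussian rows. Then $\|v\|_1$ is $m$ times the $L^1$ distance between their empirical distribution functions. If $G$ is the Gaussian distribution function, it follows that

$$\mathbb E\|v\|_1\le\int_{\mathbb R}\sqrt{2mG(1-G)}=O(\sqrt m).$$

Also $\mathbb E\|v\|_4^4=O(m)$. Hölder's inequality gives $\mathbb E\|v\|_2^2\le(\mathbb E\|v\|_1)^{2/3}(\mathbb E\|v\|_4^4)^{1/3}=O(m^{2/3})$.

For Gaussian $X$ we therefore have $\mathbb E\Delta(X)^2=O(nm^{2/3})$, and so $\|W\|^2=nm-\mathbb E\Delta(X)^2\ge nm/2$. The function $\Delta$ is $1$-Lipschitz, so it exceeds its mean by $\sqrt n$ with probability at most $e^{-n/2}$.

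Except with probability $2re^{-n/2}\le\varepsilon/32$, the right side of (9) is thus $O(rm^{-1/6})\|W\|\le0.1\|W\|$. In that event $\pm a(z)\ge0.99$. Define $\mu_\pm$ as the law of $z$ conditioned on $\pm a(z)\ge0.99$. This proves (i).

*The classical bound.* We first work without the conditioning. For each $\ell$, fix a set $I_\ell$ of at most $t$ rows and prescribe $\pi_{\ell,j}$ for $j\in I_\ell$. Let $\Lambda$ be the probability of this assignment divided by its probability under independent uniform permutations. Then

$$\Lambda=\mathbb E\Big[f_0(Y_0)\prod_{\ell=1}^{r-1}K_\ell(X_\ell,Y_\ell)\,f_r(X_r)\Big],$$

where the factor at level $\ell$ is $(m!)^{|I_\ell|}$ times the indicator of the prescribed permutations. It depends only on the rows $I_\ell$.

The functions $f_0$ and $f_r$ are non-negative, have mean one and are at most $(m!)^n\le2^d$. Each $K_\ell$ has Gaussian mean one in either argument, since ranks are uniform. Its integral operator $R_\ell$ therefore preserves constants and means, and is a contraction on every $L^p$.

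Let $\Gamma_\ell$ be the conditional expectation that takes functions of the rows $I_{\ell-1}$ of $Y_{\ell-1}$ to functions of the rows $I_\ell$ of $X_\ell$. The pairs $(Y_{\ell-1},X_\ell)$ are independent for different $\ell$, so

$$\Lambda=\langle f_r,\ \Gamma_rR_{r-1}\Gamma_{r-1}\cdots R_1\Gamma_1f_0\rangle .$$

We use Nelson's hypercontractivity theorem [25; 26, Ch. 5] in the following form. If two jointly Gaussian standard vectors have cross-covariance of norm at most $\rho$, then conditional expectation from one to the other is a contraction from $L^{1+s}$ to $L^{1+s/\rho^2}$. By the Hermite expansion, it also has norm at most $\rho$ on mean-zero functions in $L^2$. Our choice of $U$ gives $\rho=1/2$ for every $\Gamma_\ell$ and its adjoint.

Split the chain into three parts with $r/3$ operators $\Gamma_\ell$ each. The first part maps $f_0$ to a function $g$ of mean one with

$$\|g\|_2\le\|f_0\|_{1+4^{-r/3}}\le2^{d\,4^{-r/3}}\le2 .$$

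The adjoint of the last part maps $f_r$ to a function $g'$ with the same properties. The middle part preserves constants and means, and it contracts mean-zero functions by $2^{-r/3}$. Hence

$$|\Lambda-1|\le2^{-r/3}\|g-1\|_2\|g'-1\|_2\le4\cdot2^{-r/3}\le\varepsilon/8 .$$

This holds for both labels and for every assignment.

Now take a deterministic decision tree of depth at most $t$. Whenever it reads a bit, reveal the whole permutation to which that bit belongs. Every leaf is then an assignment of the kind above, so the laws of the leaf under the two labels are within total variation distance $\varepsilon/8$. Randomised algorithms are mixtures of trees, and the conditioning adds at most $\varepsilon/16$. This proves (ii). ∎

### Proof of Theorem 3 (exchange rate)

We may assume that $d$ is a power of two. Otherwise we keep a power-of-two number of features, more than half of them, and set the others to zero. This increases ranges by at most a factor $\sqrt2$, which changes only constants.

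Take $\mu_\pm$ and the circuit of Lemma 1, with $Q=O(\lambda\log\lambda)$ queries. Put $M=\lfloor L/(2Q)\rfloor$, which is $\Omega(L/(\lambda\log\lambda))$. Let $\nu_\pm$ be the mixture of $\nu_z$ over $z\sim\mu_\pm$. Implementing the queries by (2) takes at most $L$ layers, and any remaining layers act on idle qubits. The mean output on the support of $\nu_z$ is $a(z)$, which proves (i).

For (ii), apply Theorem 2 with error $\varepsilon/4$ and parameter $\lambda+2$. For large $C$ its condition on the ranges follows from (3). The simulator reads

$$O\Big(\frac{\lambda^4\log^2\lambda}{L^2}\cdot\frac{dL^2}{C\lambda^{12}}+\lambda\Big)=O\Big(\frac{d\log^2\lambda}{C\lambda^8}+\lambda\Big)$$

bits. Since $\log^3\lambda=O(\lambda)$ and $d\ge C\lambda^{12}$, this is at most $d/(C_1\lambda^7\log\lambda)$ for large $C$.

By Lemma 1, the simulator's output laws under $\mu_+$ and $\mu_-$ are within $\varepsilon/4$ of each other. Each is within $\varepsilon/4$ of the corresponding law of the true record, and the triangle inequality finishes the proof. ∎

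### Proof of Theorem 4 (measure, then compute)

*Estimating one feature.* Let $J=\lfloor\log_2E\rfloor$ and let $n\ge32$ be an integer. Consider one feature $\theta$. At each level $s=0,\dots,J$, run $n(J-s+1)$ single-qubit shots with $2^s$ encodings in each of two quadratures. They give an estimate $Z_s$ of $e^{i2^s\theta}$.

Call the level good if $|Z_s-e^{i2^s\theta}|\le1/2$. By Hoeffding's inequality it is bad with probability at most $4e^{-n(J-s+1)/16}$. At a good level, the error of $\arg Z_s$ is at most $\pi/6$ and at most $\frac\pi2|Z_s-e^{i2^s\theta}|$.

Put $\hat\theta_0=\arg Z_0$, and let $\hat\theta_s$ be the solution of $2^s\hat\theta\equiv\arg Z_s$ nearest to $\hat\theta_{s-1}$. If levels $0,\dots,s$ are good, induction shows that the error of $\hat\theta_s$ modulo $2\pi$ is $2^{-s}$ times the error of $\arg Z_s$. Step $s$ moves the estimate by at most $\pi2^{-s}$, so if $s$ is the first bad level, the final error is at most $3\pi2^{-s}$. The mean squared error is therefore

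$$\sigma^2=O(4^{-J}/n)+O\Big(\sum_s4^{-s}e^{-n(J-s+1)/16}\Big)=O(4^{-J}/n).$$

Run this estimator on $\pm\theta+\alpha$, with a random sign and a uniform shift $\alpha$, and undo both afterwards. This needs only $x$-independent gates, and it makes the error symmetric about zero.

*Evaluating the model.* Treat all features in parallel and independently, and output $F=f(\hat x)$. The function $f$ has degree at most $L$ in each feature, so Bernstein's inequality bounds its second derivative in each feature by $L^2$. Replace the coordinates of $x$ by their estimates one at a time. The linear terms have mean zero, so

$$|\mathbb E_x[F]-f(x)|\le dL^2\sigma^2/2 .$$

It suffices to take $n=O(dL^2/(\varepsilon4^J))$. The budgets are $V=O(n4^J)$ and $T=O(n2^J)$, as claimed. ∎

### Proof of Corollary 1 (post-selection)

Set the head to zero on rejection, and let $g(x)$ be its expectation. Suppose that the conditional output is within $1/2$ of $f$ on both supports. Then $\pm g\ge0.49q$ on the support of $\nu_\pm$, so the means of $g$ under $\nu_+$ and $\nu_-$ differ by at least $0.98q$. Theorem 3 bounds that difference by $2\varepsilon=2q/3$, a contradiction. ∎

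### Proof of Corollary 2 (constant ratio)

As before, we may take $d$ to be a power of two, at the cost of replacing $E$ by $2E$.

By [20, 21], there is a partial Boolean function on $\Theta(d)$ bits with bounded-error quantum query complexity $O_\delta(1)$ and randomised query complexity $\Omega_\delta(d^{1-\delta/2})$. Amplify its quantum algorithm to bias $0.99$, and pad its input to $d$ bits with at least one zero. Hide this input by (1) with $M=\lceil32/\delta\rceil E$. By (2), the resulting circuit has $O_\delta(E)$ layers.

For single-round shots, marking needs no additional measurement. The state after the encodings is $\sum_se^{is\cdot x}\psi_s$ with mutually orthogonal $\psi_s$, and the purified measurement acts on it by a fixed isometry. The real form $\psi$ of the resulting state satisfies

$$\|\psi(y+ibe_k)\|^2=\sum_s\|\psi_s\|^2\cosh\big(2b(Hs)_k/d\big)=:1+w_k,$$

which does not depend on $y$. Mark each $k$ with probability $w_k/(1+w_k)$, using independent coins. The unmarked mass is then $1$, and the bandwidth is at most $E/2\le M/8$. By (5), the expected number of marks is at most $e^{Eb}$.

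Take $b=(8\ln d)/M$, so that $e^{Eb}\le d^{\delta/4}$. Suppose that $N<d^{1-\delta}$ shots approximate $f$ to within $1/2$. Rounding their head at random to $\pm1$ gives the correct label with probability at least $0.745$.

Lemma 4 simulates these shots with error at most $4d^{-1/2}$. By Markov's inequality, stopping after $100Nd^{\delta/4}$ marks adds an error of at most $0.01$. For large $d$ we obtain a classical algorithm that succeeds with probability at least $2/3$ and reads at most $100d^{1-3\delta/4}$ bits. This contradicts the randomised lower bound. ∎
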